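\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\owb}{\overline{\wb}}
\newcommand{\ozb}{\overline{\zb}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
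\newcommand{\EB}{\mathrm{EffectiveBias}}
\newcommand{\EV}{\mathrm{EffectiveVar}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{SGD with Exponential Moving Average in Linear Regression:\\
A Short Proof of the Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping an exponential moving average (EMA) of the iterates is a routine part of training generative models.
\citet{li2025} explained its effect on SGD in high-dimensional linear regression by a dimension-free excess risk bound, whose proof follows two sequences of covariance matrices under fourth-order operators.
We prove this bound in about a page, for the same distributions and learning rates and with no loss in the constants.
The proof uses two observations: (i) along each eigenvector, SGD is itself an EMA of its gradient noise, so the output is this noise convolved with a probability distribution, and (ii) the noise level satisfies one scalar inequality, which keeps its form under convolution.
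The argument also covers mini-batches and every deterministic convex average of the iterates, and it leads to a short proof of the lower bound of \citet{li2025}.
\end{abstract}

\section{Introduction}

Averaging the iterates is a classical way to suppress the noise of stochastic gradient descent \citep{polyak1992}, and the exponential moving average (EMA) is the usual choice for diffusion models \citep{karras2024}.
In linear regression, the benefit of averaging can be quantified in terms of the spectrum of the data covariance.
\citet{zou2021} did so for iterate averaging and tail averaging, and \citet{li2025} for EMA.
The main theorem of the latter work bounds the excess risk by an exponentially decaying bias plus a variance governed by two effective dimensions.
Its proof takes ten lemmas.
It splits the iterate into a noiseless process and a noise-driven process, rearranges the second moment of each average by a telescoping matrix identity, and bounds the two covariance sequences by separate arguments.
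Lighter analyses have since appeared for tail averaging \citep{meterez2025,zhao2026,wan2026}, but each of them keeps the two processes or assumes more about the label noise.

In this paper, we prove the theorem of \citet{li2025} directly from its assumptions, using neither the two processes nor any recursion for matrices.
Table~\ref{table:comparison} compares the arguments. We make the following contributions.

\begin{table}[ht]
\centering
\footnotesize
\caption{Proofs of upper bounds for averaged SGD. ``Feedback'' is the effect by which the error of the iterate increases the gradient noise, which in turn increases the error. Only the first and last rows prove the EMA bound.}
\label{table:comparison}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\toprule
Analysis & Average & Label noise & Objects followed & Control of feedback\\
\midrule
\citet{li2025} & EMA & misspecified & two matrix sequences & two separate estimates\\
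\citet{meterez2025} & tail & independent & two vector sequences & two separate estimates\\
\citet{zhao2026} & tail & misspecified & two processes & a spectral condition\\
\citet{wan2026} & tail & $\EE[\xi\mid\xb]=0$ & one scalar sequence & a stability estimate\\
This paper & any convex & misspecified & one scalar sequence & one maximum\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}[leftmargin=*]
\item We give a short proof of the upper bound (Theorem~\ref{theorem:upper}, proved in Appendix~\ref{subsection:proof_upper}). It needs no auxiliary lemma. Its tools are the orthogonality of martingale differences, the commutativity of convolution, and the fact that an average is at most a maximum.
\item We derive the lower bound (Theorem~\ref{theorem:lower}) from the same representation, with one application of the Cauchy--Schwarz inequality serving all three spectral regimes.
\item We show that the variance bound depends on the averaging scheme only through its largest weight (Theorem~\ref{theorem:general}). One proof therefore handles EMA, iterate averaging, tail averaging and the last iterate.
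\end{itemize}

\paragraph{Notations.}
The $i$-th coordinate of a vector $\vb$ is $(\vb)_i$, and $\|\vb\|_{\Ab}^2=\vb^\top\Ab\vb$ for a positive semidefinite (PSD) matrix $\Ab$.
If $\Ab$ is diagonal, $\Ab_{j:k}$ keeps the diagonal entries with indices $j<i\le k$ and sets the others to zero.
Empty sums are zero, and $0^0=1$.

\section{Related Work}

\paragraph{Covariance recursions for averaged SGD.}
The split into a noiseless and a noise-driven process is standard \citep{bach2013,defossez2015,jain2018,zou2021}.
The EMA bounds proved below are due to \citet{li2025}, as is the proposal to treat a general class of averaging weights.
Theirs is the only earlier proof of these bounds that we know of, and their telescoping identity is a matrix counterpart of our \eqref{eq:isometry}.
\citet{meterez2025} simplified the tail-averaging analysis by following only the diagonals of the two covariance sequences, working with Gaussian features and independent noise.

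\paragraph{Scalar renewal equations.}
Describing the risk of SGD by a convolution equation is an established idea: see \citet{paquette2021} for high-dimensional limits, \citet{varre2021} for the noiseless last iterate, and \citet[Chapter~XI]{feller1971} for renewal equations with a kernel of mass less than one.
Two recent works on tail averaging are closest to our method.
\citet[Appendix~A.3]{wan2026} use martingale orthogonality to obtain a scalar inequality with the same kernel as our \eqref{eq:renewal}, and deduce power-law rates under conditionally centered noise.
\citet{zhao2026} combine this kernel with the two processes.
They obtain matching bounds, sharper than those of \citet{zou2021}, under a feedback condition that they verify for horizon-dependent learning rates and for power-law spectra.

\paragraph{Centering and filtering.}
The decomposition of SGD into its mean and its fluctuation is used, for example, by \citet{chen2026} and \citet{kahale2026}, and \citet{sandler2023} view a moving average as a kernel applied to the trajectory.
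We claim none of these devices as new.
Our contribution is to combine them, as described in Section~\ref{section:overview}, so that the full theorem follows from a single estimate.

\section{Preliminaries}

\subsection{Linear Regression and SGD with EMA}

Let $(\xb,y),(\xb_1,y_1),(\xb_2,y_2),\dots$ be i.i.d., where $\xb$ lies in a separable Hilbert space and $y$ is real.
The risk of a weight vector is $L(\wb)=\frac12\EE[(y-\langle\wb,\xb\rangle)^2]$.
Fix a learning rate $\delta>0$, a parameter $\alpha\in(0,1)$ and a deterministic starting point $\owb_0=\wb_0$.
SGD and its EMA evolve by
\begin{align}\label{eq:algorithm}
\wb_{t+1}=\wb_t+\delta(y_{t+1}-\langle\wb_t,\xb_{t+1}\rangle)\xb_{t+1},\qquad
\owb_{t+1}=\alpha\owb_t+(1-\alpha)\wb_t.
\end{align}
After $N\ge1$ steps, the algorithm returns $\owb_N=\alpha^N\wb_0+(1-\alpha)\sum_{t=0}^{N-1}\alpha^{N-1-t}\wb_t$.

\subsection{Assumptions}

The assumptions are those of \citet{li2025}. The first three are used for the upper bound.

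\begin{assumption}[Second moment]\label{assumption:second}
The matrix $\Hb=\EE[\xb\xb^\top]$ is positive definite with finite trace, and $L$ has a minimizer $\wb_*$.
Coordinates are chosen so that $\Hb=\diag(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\cdots$.
\end{assumption}

Write $\xi=y-\langle\wb_*,\xb\rangle$ for the label noise.
Optimality of $\wb_*$ gives $\EE[\xi\xb]=\zero$, and hence $L(\wb)-L(\wb_*)=\frac12\|\wb-\wb_*\|_{\Hb}^2$.

\begin{assumption}[Fourth moment, upper bound]\label{assumption:fourth}
For some $\psi>0$, every PSD matrix $\Ab$ satisfies $\EE[\xb\xb^\top\Ab\xb\xb^\top]\preceq\psi\tr(\Hb\Ab)\Hb$.
\end{assumption}

\begin{assumption}[Possibly misspecified noise]\label{assumption:noise}
For some $\sigma^2<\infty$, we have $\EE[\xi^2\xb\xb^\top]\preceq\sigma^2\Hb$.
\end{assumption}

For the lower bound, the last two assumptions are replaced by the following ones.

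\begin{assumption}[Fourth moment, lower bound]\label{assumption:fourth_lower}
The fourth moments of $\xb$ are finite, and for some $\beta>0$, every PSD matrix $\Ab$ satisfies $\EE[\xb\xb^\top\Ab\xb\xb^\top]-\Hb\Ab\Hb\succeq\beta\tr(\Hb\Ab)\Hb$.
\end{assumption}

\begin{assumption}[Well-specified noise]\label{assumption:noise_lower}
The variables $\xi$ and $\xb$ are independent, $\EE[\xi]=0$, and $\EE[\xi^2]=\sigma^2$.
\end{assumption}

\citet{li2025} use $\EE[\xi]=0$ in their proof of the lower bound without listing it.
We list it because the bound is false otherwise.\footnote{In dimension one, let $x$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$, let $\xi\equiv1$, and let $w_0-w_*=1$. Then $\EE[\xi x]=0$, $\sigma^2=1$ and $\beta=1/2$. The first step is $\delta(x-x^2)=-2\delta$ for both values of $x$, so $\overline w_2$ has zero variance.}

\section{Main Results}

We define
\begin{align*}
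\EB\coloneqq\|\EE[\owb_N]-\wb_*\|_{\Hb}^2,\qquad
\EV\coloneqq\EE\|\owb_N-\EE[\owb_N]\|_{\Hb}^2,
\end{align*}
so that expanding the square gives
\begin{align}\label{eq:decomposition}
\EE[L(\owb_N)]-L(\wb_*)=(\EB+\EV)/2.
\end{align}
The bounds involve the effective dimensions
\begin{align*}
k^*\coloneqq\#\{i:\delta\lambda_i\ge1-\alpha\},\qquad
k^\dagger\coloneqq\#\{i:\delta\lambda_i\ge1/N\},
\end{align*}
and the decay factors
\begin{align*}
b_i\coloneqq\alpha^N+(1-\alpha)\sum_{t=0}^{N-1}\alpha^{N-1-t}(1-\delta\lambda_i)^t
=\frac{\delta\lambda_i\alpha^N-(1-\alpha)(1-\delta\lambda_i)^N}{\delta\lambda_i-(1-\alpha)},
\end{align*}
where the quotient is read as a limit if $\delta\lambda_i=1-\alpha$.

\subsection{Upper and Lower Bounds of Excess Risk}

\begin{theorem}[Upper bound]\label{theorem:upper}
Under Assumptions~\ref{assumption:second}, \ref{assumption:fourth} and~\ref{assumption:noise}, let $\delta<1/(\psi\tr(\Hb))$.
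Then $\EB=\sum_i\lambda_ib_i^2(\wb_0-\wb_*)_i^2$, and
\begin{align*}
&\EE[L(\owb_N)]-L(\wb_*)\le\frac12\EB\\
&\qquad+\frac{\psi\big(\|\wb_0-\wb_*\|_{\Ib_{0:k^\dagger}}^2+N\delta\|\wb_0-\wb_*\|_{\Hb_{k^\dagger:\infty}}^2\big)}{\delta(1-\psi\delta\tr(\Hb))}
\bigg[k^*(1-\alpha)^2+\delta^2\sum_{i>k^*}\lambda_i^2\bigg]\\
&\qquad+\frac{\sigma^2}{1-\psi\delta\tr(\Hb)}
\bigg[(1-\alpha)k^*+\delta\sum_{k^*<i\le k^\dagger}\lambda_i+N\delta^2\sum_{i>k^\dagger}\lambda_i^2\bigg].
\end{align*}
\end{theorem}

Appendix~\ref{subsection:proof_upper} contains the proof. The companion result is proved in Appendix~\ref{subsection:proof_lower}.

\begin{theorem}[Lower bound]\label{theorem:lower}
Under Assumptions~\ref{assumption:second}, \ref{assumption:fourth_lower} and~\ref{assumption:noise_lower}, let $\delta\le1/\lambda_1$, $N\ge2$ and $\alpha^{N-1}\le1/N$.
Then \eqref{eq:decomposition} holds with $\EB=\sum_i\lambda_ib_i^2(\wb_0-\wb_*)_i^2$ and
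\begin{align*}
\EV&\ge\big(\sigma^2+\beta e^{-2}\|\wb_0-\wb_*\|_{\Hb_{k^\dagger:\infty}}^2\big)\\
&\qquad\cdot\bigg[\frac{3\alpha^2(1-\alpha)k^*}{16}+\frac{\delta}{100}\sum_{k^*<i\le k^\dagger}\lambda_i+\frac{N\delta^2}{180}\sum_{i>k^\dagger}\lambda_i^2\bigg].
\end{align*}
\end{theorem}

\subsection{Discussion of the Bounds}

Theorem~\ref{theorem:upper} implies Theorem~4.1 of \citet{li2025}.
The two variance terms are identical to theirs, the bias term is halved, and their condition $N(1-\alpha)\ge1$ is not needed.
Theorem~\ref{theorem:lower} implies their Theorem~4.2, which states half of the variance bound above; our constants are those reached in their appendix.
We do not address the gap between the upper and lower bounds, which \citet{zhao2026} study for tail averaging.

\section{Extension to Other Averaging Schemes}

\citet{li2025} observed that the variance bounds of EMA and of the average of the last $N-s$ iterates agree when $(1-\alpha)(N-s)=1$.
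The next theorem gives the reason: the two schemes then have the same largest weight on the random iterates.

\begin{theorem}\label{theorem:general}
Let $c_0,\dots,c_N\ge0$ be deterministic weights with sum one, and let $\gamma>0$ satisfy $c_t\le\gamma$ for all $t\ge1$.
Then Theorem~\ref{theorem:upper} holds for the output $\sum_{t=0}^Nc_t\wb_t$, with $b_i=\sum_{t=0}^Nc_t(1-\delta\lambda_i)^t$ and with $\gamma$ in place of $1-\alpha$, both in the bound and in $k^*$.
\end{theorem}

The proof is in Appendix~\ref{subsection:proof_extensions}.
Iterate averaging, tail averaging and the last iterate correspond to $\gamma=1/N$, $\gamma=1/(N-s)$ and $\gamma=1$.

\section{Extension to Mini-Batch SGD}

Suppose now that each SGD step in \eqref{eq:algorithm} is averaged over $B$ fresh independent samples.

\begin{theorem}\label{theorem:minibatch}
Under Assumptions~\ref{assumption:second}, \ref{assumption:fourth} and~\ref{assumption:noise}, let $\delta\le1/\lambda_1$ and $\delta<B/(\psi\tr(\Hb))$.
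Then mini-batch SGD with EMA satisfies the bound of Theorem~\ref{theorem:upper} with $(\psi,\sigma^2)$ replaced by $(\psi/B,\sigma^2/B)$.
\end{theorem}

This is also proved in Appendix~\ref{subsection:proof_extensions}.
If $\delta<B/(2\psi\tr(\Hb))$, then $(1-\psi\delta\tr(\Hb)/B)^{-1}<2$, which recovers the mini-batch theorem of \citet[Section~6]{li2025}.

\section{Overview of Proof Techniques}\label{section:overview}

We write SGD as gradient descent plus martingale noise. Three choices then keep the proof short.

\paragraph{SGD is itself an EMA.}
In coordinate $i$, the fluctuation of the iterate is an EMA of the rescaled gradient noise, with $\delta\lambda_i$ in the role of $1-\alpha$.
The output thus weights the noise by a convolution $p_i$ of two geometric distributions.
It has total mass one, and no entry exceeds $\min\{1-\alpha,\delta\lambda_i\}$.
These two facts give both square brackets of Theorem~\ref{theorem:upper}, and $p_i$ is never computed.

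\paragraph{Centering removes the need for two processes.}
Under misspecification, the label noise and the sampling noise in the gradient are correlated.
Separating them at once by $(r+s)^2\le2r^2+2s^2$ doubles the feedback.
Its total mass becomes $\psi\sum_i\delta\lambda_i/(1-\delta\lambda_i/2)$, which can exceed one at an admissible learning rate.
We first split off the fluctuation of the iterate, whose cross term vanishes because it is centered and independent of the next sample.
The factor two then multiplies only deterministic terms, and is canceled by the $1/2$ in \eqref{eq:decomposition}.

\paragraph{Average first, then remove the feedback.}
The noise level $u$ satisfies a convolution inequality $u\le f+\kappa*u$, where $f$ is a constant plus a decaying sequence and $\kappa$ has mass less than one.
A bound on $\sup_tu(t)$ alone is too weak: in the leading directions it would multiply the initial error by $1-\alpha$ instead of $(1-\alpha)^2$.
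Accordingly, \citet{li2025} prove a uniform bound for one process and a summed bound for the other.
We need no estimate of $u$ itself.
The variance of the output is at most a convolution $K*u$, which satisfies the same inequality with $K*f$ in place of $f$.
Taking its maximum over time gives both variance terms together.

\section{Conclusion}

The upper bound for SGD with EMA follows from one scalar convolution inequality and from the size of the largest averaging weight.
This proof allows misspecified noise and the full range of learning rates of the original theorem.
It applies unchanged to other averages and to mini-batches, and the same representation of the variance gives the lower bound.

\appendix

\section{Additional Notations}

Put $\gamma=1-\alpha$, $a_i=\delta\lambda_i$, $\bmeta_t=\wb_t-\wb_*$ and $\xi_t=y_t-\langle\wb_*,\xb_t\rangle$, and let $\cF_t$ be generated by the samples of the first $t$ steps.
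The mean error and the fluctuations are\footnote{The iterates are integrable by induction, since $\EE\|\xb\|^2$ and $\EE\|\xi\xb\|^2$ are finite. Assumption~\ref{assumption:fourth} with $\Ab=\Ib$ makes them square integrable in the same way, so all second moments in Appendix~\ref{subsection:proof_upper} are finite. Without that assumption, \eqref{eq:decomposition} and \eqref{eq:isometry} still hold in $[0,\infty]$, since a finite sum of martingale differences is square integrable only if each term is.}
\begin{align*}
\bmu_t=\EE[\bmeta_t],\qquad\zb_t=\bmeta_t-\bmu_t,\qquad\ozb_t=\owb_t-\EE[\owb_t].
\end{align*}
Scalar sequences are indexed by $t\ge0$, and their squares and inequalities are taken termwise.
The convolution $(f*g)(n)=\sum_{t=0}^nf(n-t)g(t)$ is commutative and associative.
For $a\in(0,1]$, let $g_a$ be the geometric distribution: $g_a(0)=0$ and $g_a(t)=a(1-a)^{t-1}$ for $t\ge1$.
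It has sum one and maximum $a$, and by induction
\begin{align}\label{eq:ema}
r(0)=0,\quad r(t+1)=(1-a)r(t)+a\,h(t)\qquad\Longrightarrow\qquad r=g_a*h.
\end{align}

\section{Proof of Main Results}\label{section:proof_main}

\subsection{Proof of Theorem~\ref{theorem:upper}}\label{subsection:proof_upper}

Let $\rho=\psi\delta\tr(\Hb)<1$.
Since $\lambda_1^2\le\EE[(\xb)_1^4]\le\psi\lambda_1^2$, we have $\psi\ge1$, and so $a_i\le\rho<1$.

\paragraph{Step 1: The output as an average of the noise.}
The SGD update can be written as
\begin{align*}
\bmeta_{t+1}=(\Ib-\delta\Hb)\bmeta_t+\delta\bzeta_t,\qquad
\bzeta_t\coloneqq(\xi_{t+1}-\langle\bmeta_t,\xb_{t+1}\rangle)\xb_{t+1}+\Hb\bmeta_t,
\end{align*}
where $\EE[\bzeta_t\mid\cF_t]=\zero$.
Hence $\bmu_t=(\Ib-\delta\Hb)^t\bmeta_0$ and $(\EE[\owb_N]-\wb_*)_i=b_i(\bmeta_0)_i$, which is the formula for $\EB$.
The fluctuations start at zero and satisfy $\zb_{t+1}=(\Ib-\delta\Hb)\zb_t+\delta\bzeta_t$ and $\ozb_{t+1}=(1-\gamma)\ozb_t+\gamma\zb_t$.
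With $\varepsilon_i(t)\coloneqq(\bzeta_t)_i/\sqrt{\lambda_i}$ and $p_i\coloneqq g_\gamma*g_{a_i}$, two applications of \eqref{eq:ema} give
\begin{align*}
\sqrt{\lambda_i}(\zb_t)_i=(g_{a_i}*\varepsilon_i)(t),\qquad
\sqrt{\lambda_i}(\ozb_N)_i=(p_i*\varepsilon_i)(N).
\end{align*}
Martingale differences are orthogonal, so with $v_i(t)\coloneqq\EE[\varepsilon_i(t)^2]$,
\begin{align}\label{eq:isometry}
\EE\|\zb_t\|_{\Hb}^2=\sum_i(g_{a_i}^2*v_i)(t),\qquad
\EV=\sum_i(p_i^2*v_i)(N).
\end{align}

\paragraph{Step 2: The noise level.}
Recall that $(\xb,\xi)$ is independent of the iterates. For every $i$,
\begin{align}
v_i(t)&\le\lambda_i^{-1}\EE\big[(\xi-\langle\bmeta_t,\xb\rangle)^2(\xb)_i^2\big]\nonumber\\
&=\lambda_i^{-1}\EE\big[(\xi-\langle\bmu_t,\xb\rangle)^2(\xb)_i^2\big]+\lambda_i^{-1}\EE\big[\langle\zb_t,\xb\rangle^2(\xb)_i^2\big]\nonumber\\
&\le\underbrace{2\sigma^2+2\psi\|\bmu_t\|_{\Hb}^2}_{f(t)}+\psi\,\EE\|\zb_t\|_{\Hb}^2\eqqcolon u(t),\label{eq:noise}
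\end{align}
where the first inequality holds because subtracting a conditional mean cannot increase a second moment, the equality holds because $\zb_t$ is centered and independent of $(\xb,\xi)$, and the last inequality uses $(r+s)^2\le2r^2+2s^2$, Assumption~\ref{assumption:noise}, and Assumption~\ref{assumption:fourth} with $\Ab=\bmu_t\bmu_t^\top$ and, given $\zb_t$, with $\Ab=\zb_t\zb_t^\top$.
Set $\kappa\coloneqq\psi\sum_ig_{a_i}^2$ and $K\coloneqq\sum_ip_i^2$.
Inserting \eqref{eq:noise} into \eqref{eq:isometry} gives
\begin{align}\label{eq:renewal}
u\le f+\kappa*u,\qquad\EV\le(K*u)(N).
\end{align}

\paragraph{Step 3: Removing the feedback.}
Convolving the first inequality of \eqref{eq:renewal} with $K$ gives $K*u\le K*f+\kappa*(K*u)$.
Since $\sum_t\kappa(t)\le\psi\sum_ia_i=\rho$, the finite number $M=\max_{n\le N}(K*u)(n)$ satisfies $M\le\max_{n\le N}(K*f)(n)+\rho M$. Therefore
\begin{align}\label{eq:master}
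\frac{\EV}{2}\le\frac{\max_{n\le N}(K*f)(n)}{2(1-\rho)}
\le\frac{1}{1-\rho}\bigg[\sigma^2\sum_{t=1}^NK(t)+\psi\sup_tK(t)\sum_{t=0}^{N-1}\|\bmu_t\|_{\Hb}^2\bigg],
\end{align}
where the second inequality uses the definition of $f$ and $K(0)=0$.

\paragraph{Step 4: Reading off the bound.}
Convolution with a probability distribution preserves the sum of a nonnegative sequence and does not increase its maximum.
Thus $\sum_tp_i(t)=1$ and $p_i\le\min\{\gamma,a_i\}$, so
\begin{align*}
\sup_tK(t)&\le\sum_i\min\{\gamma,a_i\}^2=k^*\gamma^2+\sum_{i>k^*}a_i^2,\\
\sum_{t=1}^NK(t)&\le\sum_i\min\{\gamma,a_i,Na_i^2\}\le\gamma k^*+\sum_{k^*<i\le k^\dagger}a_i+N\sum_{i>k^\dagger}a_i^2.
\end{align*}
Finally, $\sum_{t=0}^{N-1}(1-a_i)^{2t}\le\min\{1/a_i,N\}$ gives
\begin{align*}
\sum_{t=0}^{N-1}\|\bmu_t\|_{\Hb}^2\le\delta^{-1}\|\bmeta_0\|_{\Ib_{0:k^\dagger}}^2+N\|\bmeta_0\|_{\Hb_{k^\dagger:\infty}}^2.
\end{align*}
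These three bounds, \eqref{eq:master} and \eqref{eq:decomposition} prove the theorem.\qed

\subsection{Proof of Theorem~\ref{theorem:lower}}\label{subsection:proof_lower}

We use the following converse to Step~4, which is proved in Appendix~\ref{section:proof_lemma}.

\begin{lemma}\label{lemma:filter}
Let $\delta\le1/\lambda_1$, $N\ge2$ and $\alpha^{N-1}\le1/N$. Then $k^*\le k^\dagger$, and
\begin{align*}
J_i\coloneqq\sum_{n=1}^Np_i(n)^2\ge
\begin{cases}
3\alpha^2\gamma/16,&i\le k^*,\\
a_i/98,&k^*<i\le k^\dagger,\\
Na_i^2/49,&i>k^\dagger.
\end{cases}
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
Step~1 of Appendix~\ref{subsection:proof_upper} applies because $a_i\le1$. It gives the formula for $\EB$ and \eqref{eq:isometry}.
For $0\le t<N$,
\begin{align*}
v_i(t)&=\sigma^2+\lambda_i^{-1}\EE\big[\langle\bmeta_t,\xb\rangle^2(\xb)_i^2-\lambda_i^2(\bmeta_t)_i^2\big]\\
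&\ge\sigma^2+\beta\,\EE\|\bmeta_t\|_{\Hb}^2
\ge\sigma^2+\beta\|\bmu_t\|_{\Hb}^2
\ge\sigma^2+\beta e^{-2}\|\bmeta_0\|_{\Hb_{k^\dagger:\infty}}^2,
\end{align*}
where the equality uses Assumption~\ref{assumption:noise_lower}, the first inequality uses Assumption~\ref{assumption:fourth_lower} given $\bmeta_t$, the second is Jensen's inequality, and the third holds because $(1-a_i)^t\ge(1-1/N)^{N-1}\ge1/e$ for $i>k^\dagger$.
By \eqref{eq:isometry},
\begin{align*}
\EV\ge\big(\sigma^2+\beta e^{-2}\|\bmeta_0\|_{\Hb_{k^\dagger:\infty}}^2\big)\sum_iJ_i,
\end{align*}
and Lemma~\ref{lemma:filter} finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{theorem:general} and~\ref{theorem:minibatch}}\label{subsection:proof_extensions}

\begin{proof}[Proof of Theorem~\ref{theorem:general}]
The mean error of the output is $\sum_tc_t\bmu_t$, which gives $b_i$.
Let $g(j)=c_{N-j}$ for $0\le j<N$, and $g(j)=0$ otherwise.
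Since $\zb_0=\zero$, the fluctuation of the output is $\sum_{t=0}^Ng(N-t)\zb_t$, so \eqref{eq:isometry} holds with $p_i=g*g_{a_i}$.
This sequence satisfies $p_i(0)=0$, $\sum_tp_i(t)\le1$ and $0\le p_i\le\min\{\gamma,a_i\}$, which is all that Steps~2--4 use.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:minibatch}]
Given $\cF_t$, the noise $\bzeta_t$ is now the mean of $B$ i.i.d.\ centered vectors.
The bound \eqref{eq:noise} is therefore divided by $B$, which amounts to replacing $(\psi,\sigma^2)$ by $(\psi/B,\sigma^2/B)$.
Steps~1--4 then require only $a_i\le1$ and $\psi\delta\tr(\Hb)/B<1$, and both are assumed.
\end{proof}

\section{Proof of the Lemma in Appendix~\ref{section:proof_main}}\label{section:proof_lemma}

A distribution on the positive integers with a small mean has a large sum of squares.
Inequality \eqref{eq:collision} below is a truncated form of this classical fact, which belongs to the family of inequalities named after \citet{carlson1934}.

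\begin{proof}[Proof of Lemma~\ref{lemma:filter}]
Let $\theta=1-1/N$.
Bernoulli's inequality gives $\alpha^{N-1}\le1/N\le\theta^{N-1}$.
Hence $\alpha\le\theta$, that is, $\gamma\ge1/N$, and so $k^*\le k^\dagger$.

Fix $i$. The sequence $p_i$ is the distribution of $T=G+G'$, where $G$ and $G'$ are independent geometric variables with success probabilities $\gamma$ and $a_i$.
Put $S(n)=\PP(T>n)$ and $q=\PP(T\le N)$, so that $S(1)=1$ and $S(N)=1-q$.
The function $\phi(s)=s(1-s/3)$ is increasing on $[0,1]$, and
\begin{align*}
\phi(q)\le\frac23\big[1-(1-q)^{3/2}\big]
=\frac23\sum_{n=2}^N\big[S(n-1)^{3/2}-S(n)^{3/2}\big]
\le\sum_{n=2}^Np_i(n)\sqrt{S(n-1)},
\end{align*}
where the first inequality holds because $\sqrt{1-q}\le1-q/2$, and the second follows from the mean value theorem.
The sum $\sum_{n=2}^NS(n-1)$ is at most $N-1$, and also at most $\EE[T]=1/\gamma+1/a_i$.
The Cauchy--Schwarz inequality thus yields
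\begin{align}\label{eq:collision}
J_i\ge\phi(q)^2\max\bigg\{\frac1{N-1},\frac{\min\{\gamma,a_i\}}2\bigg\}.
\end{align}
To bound $q$ from below, note that lowering either success probability can only lower $q$.

\emph{Case 1: $i\le k^*$.}
Lower $a_i$ to $\gamma$. Then $T$ becomes the time of the second success in independent trials, so
\begin{align*}
q\ge1-\alpha^N-N\gamma\alpha^{N-1}\ge1-\alpha/N-\gamma=\alpha\theta.
\end{align*}
If $N\le4$, then $(1-\alpha\theta/3)^2\ge1-\alpha=\gamma$ and \eqref{eq:collision} give
$J_i\ge\alpha^2\gamma(N-1)/N^2\ge3\alpha^2\gamma/16$.
If $N\ge5$, then $\phi(\alpha\theta)\ge\alpha\theta(1-\theta^2/3)\ge5\alpha/8$, because $\alpha\le\theta$ and $\theta(1-\theta^2/3)$ increases on $[4/5,1]$ from $236/375>5/8$.
Now \eqref{eq:collision} gives $J_i\ge25\alpha^2\gamma/128\ge3\alpha^2\gamma/16$.

\emph{Case 2: $i>k^*$.}
Lower $\gamma$ to $1/N$ and $a_i$ to $a=\min\{a_i,1/N\}$.
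Each of the $N(N-1)/2$ values of $(G,G')$ with sum at most $N$ then has probability at least $(a/N)\theta^{N-2}$, so
\begin{align*}
q\ge\frac{Na}{2}\theta^{N-1}\ge\frac{Na}{2e}\ge\frac{Na}6,\qquad
\phi(q)\ge\frac{Na}{6}\cdot\frac{17}{18}\ge\frac{Na}7.
\end{align*}
If $i\le k^\dagger$, then $Na=1$ and \eqref{eq:collision} gives $J_i\ge a_i/98$.
If $i>k^\dagger$, then $a=a_i$ and \eqref{eq:collision} gives $J_i\ge Na_i^2/49$.
\end{proof}

\end{document}
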